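# Maximin Power in Testing Continuity of Threshold Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest asymptotic worst-case power of a test of continuity in threshold regression, and we construct a test that attains it. When the slope changes by $\kappa$, the smallest detectable jump has order $(\kappa/n)^{1/3}+n^{-1/2}$. When $n\kappa^2\to\infty$, the maximin power at this boundary is an explicit bivariate normal probability. The test needs no bootstrap, and it controls size uniformly over all continuous models, including those with a weak kink or no kink. We also derive the local power of the quasi-likelihood ratio test of Hidalgo, Lee, Lee and Seo. That test is not maximin, and a closed-form modification dominates it asymptotically.

JEL Classification: C12, C24.

Keywords: Continuity Test, Kink, Maximin Power, Inadmissibility, Weak Identification.

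## 1. INTRODUCTION

Threshold regression lets the coefficients of a linear model switch when an observed variable crosses an unknown level; see Tong (1990) and Hansen (2000). At that level the regression function may jump or merely bend, and the distinction governs inference. The least squares estimator of the threshold converges at rate $n$ under a jump (Chan, 1993). Under a kink it converges at rate $n^{1/2}$ if continuity is imposed (Chan and Tsay, 1998; Hansen, 2017) and at rate $n^{1/3}$ if it is not (Hidalgo *et al.*, 2019). The cube root is the minimax rate of estimation when the type of threshold is unknown (Chen, 2021; see also Yu *et al.*, 2022).

Tests of continuity were proposed by Gonzalo and Wolf (2005) and Hidalgo *et al.* (2017). The work closest to ours is Hidalgo, Lee, Lee and Seo (2022), henceforth HLLS. Their Theorem 2 gives the null limit of a quasi-likelihood ratio statistic when the slope change has order $n^{-\varphi}$, $0\le\varphi<1/2$. Their Theorems 3 and 4 give consistency against fixed jumps and validity of a bootstrap. For weaker kinks they report simulations only. We know of no earlier result on the optimal power for this problem, or on the local power of their test.

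Our main contribution is to solve the maximin testing problem. Section 3 bounds the worst-case power of every test. Section 4.1 constructs a test that attains the bound under serial dependence and conditional heteroscedasticity. Its size is controlled with no lower bound on the slope change, so the restriction $\varphi<1/2$ disappears.

We then return to the statistic of HLLS. Section 4.2 extends their Theorem 2 to local alternatives and makes the limit explicit. Section 4.3 gives a statistic with the same null limit and strictly greater local power whenever the threshold is displaced from the point where the two regimes meet. Section 5 gives numerical values, and the proofs are in the Appendix.

## 2. MODEL AND ASSUMPTIONS

We observe $(Y_i,X_i)$, $i=1,\dots,n$, from
$$Y_i=X_i'\beta+X_i'\delta\,\mathbb I_i(\tau)+U_i=X_i(\tau)'\alpha+U_i .$$
Here $X_i=(1,X_{i2}',Q_i)'\in\mathbb R^d$, $\delta=(\delta_1,\delta_2',\delta_3)'$, $\mathbb I_i(\tau)=\mathbb I\{Q_i>\tau\}$, $X_i(\tau)=(X_i',X_i'\mathbb I_i(\tau))'$ and $\alpha=(\beta',\delta')'$. The parameter $\theta=(\alpha,\tau)$ lies in $\Theta=\{\|\alpha\|\le K\}\times\mathbb T$, where $\mathbb T=[t_-,t_+]$. The true value $\theta_0$ may vary with $n$.

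**Notation.** Let $f$ be the density of $Q_i$. Put $\sigma^2(q)=E(U_i^2\mid Q_i=q)$, $v(q)=\sigma^2(q)/f(q)$ and $\sigma^2=EU_i^2$. Fix $w_0>0$, set $\mathbb T^+=[t_--2w_0,t_++2w_0]$, and define
$$V_i=\big(X_i'\mathbb I\{Q_i\le t_-\},\ X_i'\mathbb I\{Q_i>t_+\},\ \mathbb I\{t_-<Q_i\le t_+\}\big)'.$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $s\in(0,1)$ for the nominal level, and $C$ for generic constants.

The law of $\{X_i,U_i\}$ ranges over a family $\mathcal G$ whose members satisfy the next two conditions with common constants.

**Assumption 1.** The sequence $\{X_i,U_i\}$ is strictly stationary. Its $\rho$-mixing coefficients are bounded by a fixed nonincreasing sequence with $\sum_m\rho_m^{1/2}<\infty$. Moreover, $E(U_i\mid X_i,(X_j,U_j)_{j<i})=0$ and $E\|X_i\|^4+E\|X_iU_i\|^4\le C$.

**Assumption 2.** On $\mathbb T^+$, the functions $f$ and $\sigma^2(\cdot)$ are equicontinuous over $\mathcal G$ and take values in $[1/C,C]$. For $q\in\mathbb T^+$, $E(\|X_i\|^4+\|X_iU_i\|^4\mid Q_i=q)\le C$. The eigenvalues of $\operatorname{Var}(X_{i2}\mid Q_i=q)$ for $q\in\mathbb T^+$, of $EV_iV_i'$ and of $EV_iV_i'U_i^2$ are at least $1/C$.

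These are uniform versions of the conditions in HLLS. We require continuity on all of $\mathbb T^+$ and full rank on both sides of $\mathbb T$.

A *model* is a member of $\mathcal G$ together with a value $\theta_0\in\Theta$. Unless restricted, limits are taken along arbitrary sequences or subsequences of models.

We measure the jump by $J=\{E[(X_i'\delta_0)^2\mid Q_i=\tau_0]\}^{1/2}$. Assumption 2 gives, for $q\in\mathbb T^+$,
$$E[(X_i'\delta_0)^2\mid Q_i=q]\asymp\omega(q)^2:=(\delta_{10}+\delta_{30}q)^2+\|\delta_{20}\|^2.\tag{1}$$
The null hypothesis is $J=0$, that is,
$$H_0:\ \theta_0\in\Theta_0=\{\theta\in\Theta:\ \delta_1+\delta_3\tau=0,\ \delta_2=0\}.$$
Unlike HLLS, we allow $\delta_{30}=0$. Put $N=n\delta_{30}^2$ and, when $\delta_{30}\neq0$,
$$r=-\delta_{10}/\delta_{30},\qquad b=\{3v(\tau_0)/N\}^{1/3}.$$
If $\delta_{20}=0$, the two regimes meet at $r$ and $J=|\delta_{30}|\,|\tau_0-r|$.

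## 3. ESTIMATORS AND POWER BOUND

### 3.1 Estimators

Let $e_i(\theta)=Y_i-X_i(\tau)'\alpha$ and $\mathbb S_n(\theta)=n^{-1}\sum_ie_i(\theta)^2$. Let $\hat\theta$ and $\tilde\theta$ minimize $\mathbb S_n$ over $\Theta$ and $\Theta_0$, with minima $\hat{\mathbb S}_n$ and $\tilde{\mathbb S}_n$. Put $\hat U_i=e_i(\hat\theta)$.

Divide $\mathbb T$ into $\lceil n^{1/4}\rceil$ equal cells. For $t$ in a cell $I$, let $\hat f(t)=\#\{i:Q_i\in I\}/(n|I|)$, let $\hat\sigma^2(t)$ be the average of $\hat U_i^2$ over that cell, and let $\hat v(t)=\hat\sigma^2(t)/\hat f(t)$. Undefined ratios and inverses are set to zero.

We need the following uniform form of the rates in Proposition 1 of HLLS.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\check\theta\in\Theta$ satisfy $n\mathbb S_n(\check\theta)\le n\mathbb S_n(\theta_0)+O_p(1)$. Then*
$$n\|\check\alpha-\alpha_0\|^2+N|\check\tau-\tau_0|^3+\sum_i\{e_i(\check\theta)-U_i\}^2=O_p(1).$$
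*Also, $\hat f$ and $\hat\sigma^2(\cdot)$ are uniformly consistent on $\mathbb T$, and $n^{-1}\sum_iV_iV_i'\hat U_i^2-EV_iV_i'U_i^2=o_p(1)$.*

### 3.2 Power Bound

Let $0\le\kappa_n\le\bar\kappa$, where $\bar\kappa(1+\max_{\mathbb T}|t|)<K$. For $c>0$, consider the alternatives
$$\mathcal A_n(c)=\Big\{\text{models with }|\delta_{30}|\ge\kappa_n\text{ and }J\ge c\,\big(3v(\tau_0)|\delta_{30}|/n\big)^{1/3}\Big\}.$$
The second inequality says that $J\ge c|\delta_{30}|b$. To cover weak kinks as well, put
$$\epsilon_n(\kappa)=(\kappa/n)^{1/3}+n^{-1/2},\qquad \mathcal B_n(c)=\{\text{models with }|\delta_{30}|=\kappa_n\text{ and }J\ge c\,\epsilon_n(\kappa_n)\}.$$

Let $\zeta_1,\zeta_2$ be independent standard normal variables, and let
$$\Psi_c(z_1,z_2)=\exp(c^{3/2}z_1)+\exp(c^{3/2}z_2).$$
Denote by $k_c(s)$ the upper $s$-quantile of $\Psi_c(\zeta_1,\zeta_2)$, and define
$$\pi_s(c)=P\{\Psi_c(\zeta_1+c^{3/2},\zeta_2)>k_c(s)\}.$$
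By the Neyman–Pearson lemma, this is the largest average power at level $s$ against a shift of $c^{3/2}$ in one of the two coordinates. Comparison with the test based on the larger coordinate gives
$$\pi_s(c)\ge1-\sqrt{1-s}\ \Phi\big(\Phi^{-1}(\sqrt{1-s})-c^{3/2}\big).\tag{2}$$
In particular, $\pi_s(c)\to1$ as $c\to\infty$.

**Assumption L.** Under some member of $\mathcal G$, the pairs $(X_i,U_i)$ are independent, $U_i\mid X_i\sim\mathcal N(0,\sigma^2(Q_i))$, and $\inf_q\sigma^2(q)>0$.

**Proposition 2.** *Let Assumptions 1, 2 and L hold. Let the tests $\psi_n$ satisfy $\limsup E\psi_n\le s$ along all null sequences with $|\delta_{30}|=\kappa_n$.*

*(a) If $n\kappa_n^2\to\infty$, then $\limsup_n\inf_{\mathcal A_n(c)}E\psi_n\le\pi_s(c)$ for every $c>0$.*

*(b) For any $\kappa_n$ and all small $c$, $\limsup_n\inf_{\mathcal B_n(c)}E\psi_n\le s+Cc$, where $C$ does not depend on $c$.*

The hardest alternatives in (a) keep the coefficients of a kink and move its threshold. HLLS used the same perturbation for their bound on estimation risk.

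## 4. TESTING CONTINUITY

### 4.1 A Maximin Test

We test each continuous model separately, and reject continuity when all of them are rejected. This projection is the usual protection against weak identification (Dufour, 1997). As in Berger and Boos (1994), part of the level is spent on locating the nuisance parameters, here by a statistic of the Anderson and Rubin (1949) type.

That part of the level shrinks as the hypothesized kink grows. The surviving thresholds then differ by much less than $b$, so the projection costs no power in the limit.

**Algorithm 1.** Fix $c>0$.

*STEP 1.* Compute $\hat U_i$ and $\hat v$. For $\theta\in\Theta_0$ put
$$s_\theta=\frac{s}{2+n\delta_3^2},\qquad \hat w_\theta=\min\Big\{w_0,\ c\Big(\frac{3\hat v(\tau)}{n\delta_3^2}\Big)^{1/3}\Big\}.$$
If $\delta_3=0$, take $\hat w_\theta=w_0$ and $\operatorname{sgn}(\delta_3)=1$.

*STEP 2.* Discard $\theta$ if
$$AR_n(\theta)=\Big(\sum_iV_ie_i(\theta)\Big)'\Big(\sum_iV_iV_i'\hat U_i^2\Big)^{-1}\Big(\sum_iV_ie_i(\theta)\Big)$$
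exceeds the upper $s_\theta$-quantile of $\chi^2_{2d+1}$.

*STEP 3.* With $a_i^\pm=|Q_i-\tau|\,\mathbb I\{0<\pm(Q_i-\tau)\le\hat w_\theta\}$, compute
$$Z_\pm(\theta)=-\operatorname{sgn}(\delta_3)\,\frac{\sum_ia_i^\pm e_i(\theta)}{\{\sum_i(a_i^\pm\hat U_i)^2\}^{1/2}}.$$
Discard $\theta$ if $\Psi_c(Z_+(\theta),Z_-(\theta))>k_c(s-s_\theta)$.

*STEP 4.* Reject $H_0$ if every $\theta\in\Theta_0$ has been discarded.

For given $(\tau,\delta_3)$ both criteria are convex in $\beta$, so the nonconvex search is two-dimensional. Denote the test by $\psi_{n,c}$. It does not use $\kappa_n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $c>0$.*

*(a) $\limsup_n\sup_{H_0}E\psi_{n,c}\le s$, where the supremum is over all of $\mathcal G\times\Theta_0$.*

*(b) If $n\kappa_n^2\to\infty$, then $\liminf_n\inf_{\mathcal A_n(c)}E\psi_{n,c}\ge\pi_s(c)$.*

*(c) Along any sequence with $J/\epsilon_n(|\delta_{30}|)\to\infty$, $\liminf_nE\psi_{n,c}\ge\pi_s(c)$.*

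*(d) Along any sequence with $\sqrt nJ\to\infty$ and $\delta_{30}=O(J)$, $E\psi_{n,c}\to1$.*

Under Assumption L, part (b) and Proposition 2(a) show that $\pi_s(c)$ is the exact asymptotic maximin power. Part (d) covers fixed jumps and the diminishing jumps of Hansen (2000).

The theorem also identifies $\epsilon_n$ as the separation rate for every size of kink. Given $p<1$, choose $c$ with $\pi_s(c)>p$. There is then a $C_p$ such that the worst-case power over $J\ge C_p\epsilon_n(|\delta_{30}|)$ has lower limit at least $p$; otherwise a diagonal sequence would contradict (c). Proposition 2(b) is the converse. For $\kappa_n\asymp n^{-\varphi}$, the rate is $n^{-(1+\varphi)/3}$ when $\varphi\le1/2$ and $n^{-1/2}$ when $\varphi\ge1/2$.

### 4.2 The Quasi-Likelihood Ratio Statistic

The statistic of HLLS is $T_n=n(\tilde{\mathbb S}_n-\hat{\mathbb S}_n)/\hat{\mathbb S}_n$. Let $M=EX_i(\tau_0)X_i(\tau_0)'$ and $\Omega=EX_i(\tau_0)X_i(\tau_0)'U_i^2$.

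**Assumption D.** The parameter $\theta_0$ stays in a compact subset of the interior of $\Theta$, and
$$N\to\infty,\qquad(\tau_0-r)/b\to g\in\mathbb R,\qquad\sqrt n\,\delta_{20}\to h\in\mathbb R^{d-2}.$$
The quantities $M$, $\Omega$, $\sigma^2(\tau_0)$ and $\sigma^2$ converge. The same symbols denote their limits.

Let $W$ be a two-sided standard Brownian motion, and let $\eta\sim\mathcal N(0,M^{-1}\Omega M^{-1})$ be independent of it. With the subscript 2 marking the block of $\delta_2$, define
$$\chi=(\eta_2+h)'\{(M^{-1})_{22}\}^{-1}(\eta_2+h),\qquad \xi_\pm=\sup_{\pm t\ge0}\{2W(t)+|g^3|-|t-g^3|\}.$$
If $d=2$, put $\chi=0$.

**Theorem 2.** *Under Assumptions 1, 2 and D,*
$$T_n\overset d\longrightarrow T=\{\chi+\sigma^2(\tau_0)\max(\xi_+,\xi_-)\}/\sigma^2 .$$

The case $g=0$, $h=0$ is the null limit studied by HLLS. There $P\{\max(\xi_+,\xi_-)\le x\}=(1-e^{-x/2})^2$, the law found by Hansen (2000) and Hidalgo *et al.* (2019) for tests on $\tau_0$. Under conditional homoscedasticity, the null limit is this variable plus an independent $\chi^2_{d-2}$, so it is pivotal.

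In that homoscedastic case, the limiting power at $g=c$, $h=0$ tends to $s$ as $d\to\infty$, because a bounded shift of $\chi^2_{d-2}$ becomes negligible. The maximin power $\pi_s(c)$ does not depend on $d$.

### 4.3 A Dominating Statistic

The process defining $\xi_\pm$ is twice the log likelihood ratio of the change-point experiment of Ibragimov and Has'minskii (1981). Averages of likelihood ratios are known to be optimal for *weighted* power in related problems (Andrews and Ploberger, 1994; Yu, 2009). Here we seek an improvement at *each* local alternative.

Let $\hat{\mathbb S}_n^0$, $\hat{\mathbb S}_n^+$ and $\hat{\mathbb S}_n^-$ be the minima of $\mathbb S_n$ over $\theta\in\Theta$ with $\tau=\tilde\tau$, $\tau\ge\tilde\tau$ and $\tau\le\tilde\tau$, respectively. Put
$$\hat\chi=n(\tilde{\mathbb S}_n-\hat{\mathbb S}_n^0),\qquad\hat\xi_\pm=n(\hat{\mathbb S}_n^0-\hat{\mathbb S}_n^\pm)/\hat\sigma^2(\hat\tau).$$
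Then $T_n=\{\hat\chi+\hat\sigma^2(\hat\tau)\max(\hat\xi_+,\hat\xi_-)\}/\hat{\mathbb S}_n$. Define $T_n^\sharp$ by replacing the maximum with
$$\Gamma(x,y)=-2\log\Big(1-\frac{\sqrt{z-1}-1}{\sqrt z}\Big),\qquad z=e^x+e^y .$$
Define $T^\sharp$ from $T$ in the same way.

**Theorem 3.** *Under Assumptions 1, 2 and D, $T_n^\sharp\overset d\to T^\sharp$. If $g=0$, then $T^\sharp$ and $T$ have the same law. If $g\ne0$, then for every $h$,*
$$P(T^\sharp>k)>P(T>k)\quad\text{for all }k>0 .$$
*If $k$ is the upper $s$-quantile of the null limit, then at $g=\pm c$, $h=0$,*
$$P(T>k)<P(T^\sharp>k)\le\pi_s(c).$$

Thus the two statistics can share any consistent critical value, and the test based on $T_n$ is asymptotically inadmissible. It also falls short of the maximin power at every level and every $c$. Since $\Gamma(x,y)\ge\max(x,y)-2\log2$, the statistic $T_n^\sharp$ diverges whenever $T_n$ does.

## 5. NUMERICAL COMPARISON

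Take $d=2$ and $s=0.05$. The limiting power of $T_n$ at $g=c$ is $1-\sqrt{1-s}\,F_{c^3}(x)$, where $x=-\log(1-\sqrt{1-s})$ and $F_t$ is given in Lemma 3. The table evaluates this formula and (2).

| $c^3$ | 1 | 4 | 9 |
|---|---|---|---|
| Power of $T_n$ at $g=c$ | 0.09 | 0.42 | 0.78 |
| Lower bound for the worst-case power of $\psi_{n,c}$ | 0.19 | 0.53 | 0.85 |

Each column uses the test tuned to that value of $c$. We do not claim that $\psi_{n,c}$ beats $T_n$ at every alternative, nor that the gain from $T_n^\sharp$ is numerically large.

## 6. CONCLUSION

We have determined the separation rate for testing continuity at every size of kink, and the exact maximin power whenever $n\kappa_n^2\to\infty$. A uniformly valid test attains that power, while the quasi-likelihood ratio test is dominated. When $n\kappa_n^2$ stays bounded, our results give size control and the optimal rate, but the exact maximin power remains open.

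## APPENDIX A. PROOFS OF MAIN THEOREMS

### A.1 Proof of Proposition 1

Put $\Delta_i(t)=X_i'\delta_0\{\mathbb I_i(t)-\mathbb I_i(\tau_0)\}$ and
$$A(t)=\sum_i\Delta_i(t)^2,\qquad H(t)=EA(t),\qquad L(t)=\sum_iU_i\Delta_i(t).$$
We have $|X_i'\delta_0|\le\omega(Q_i)\|X_i\|$, and $\omega\le C$ on $\mathbb T$. The mean of a nonnegative quadratic over an interval is comparable to its maximum there. Hence (1) gives
$$H(t)\asymp n|t-\tau_0|\max\omega^2\ge N|t-\tau_0|^3/4,\tag{3}$$
where the maximum is taken between $t$ and $\tau_0$. We claim that, for each $\varepsilon\in(0,1)$,
$$\sup_{\mathbb T}(H-4A)=O_p(1),\qquad\sup_{\mathbb T}(L-\varepsilon H)=O_p(1).\tag{4}$$

It suffices to treat $t\ge\tau_0$, where $A$ and $H$ are nondecreasing. For $x\ge1$ and $j\ge0$, let $t_j$ be the largest $t\in[\tau_0,t_+]$ with $H(t)\le2^jx$.

If $H-4A>x$ somewhere, then for some $j$ we have $H(t_j)=2^jx$ and $A(t_j)\le H(t_j)/2$. By (10) below, $\operatorname{Var}A(t_j)\le CH(t_j)$. This event therefore has probability at most $C/(2^jx)$.

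If $L-\varepsilon H>x$ somewhere, then $\sup_{[\tau_0,t_j]}L>\varepsilon2^{j-1}x$ for some $j$. By Lemma 1(a) and (3), this event has probability at most $C\varepsilon^{-4}(2^jx)^{-2}$. Summing over $j$ proves (4).

Now put $a=\sqrt n(\check\alpha-\alpha_0)$ and
$$D_i=U_i-e_i(\check\theta)=X_i(\check\tau)'a/\sqrt n+\Delta_i(\check\tau).$$
With probability tending to one, the observations with $Q_i\notin\mathbb T$ give $\|a\|^2\le C\sum D_i^2$, and also $A(\check\tau)\le2\sum D_i^2+C\|a\|^2$. By (4),
$$\|a\|^2+H(\check\tau)\le C\sum D_i^2+O_p(1).$$
Lemma 1(a) and (10) give $\sup_{\mathbb T}\|n^{-1/2}\sum X_i(t)U_i\|=O_p(1)$. The hypothesis on $\check\theta$ and (4) then yield
$$\sum D_i^2\le2\sum U_iD_i+O_p(1)\le O_p(1)\|a\|+2\varepsilon H(\check\tau)+O_p(1).$$
For small $\varepsilon$, the last two displays and (3) prove the first assertion.

Consider the cell sums of $1$ and of $U_i^2$, divided by $n|I|$. They have variance $O(n^{-3/4})$, and there are $O(n^{1/4})$ cells. Chebyshev's inequality and equicontinuity give uniform consistency. Since $\sum(\hat U_i-U_i)^2=O_p(1)$, we may replace $U_i$ by $\hat U_i$. The last assertion follows in the same way, using $\max_i\|V_i\|^2=O_p(n^{1/2})$. ∎

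### A.2 Proof of Proposition 2

Take the law in Assumption L and fix $r$ in the interior of $\mathbb T$. Let $\beta_0=0$ and $\delta_0=(-\kappa_nr,0,\kappa_n)'$. Let $P_0$ be the null model with threshold $r$.

(a) Let $P_\pm$ have the same coefficients and thresholds $r\pm w$. By continuity of $v$, we can choose $w=(1+o(1))c\{3v(r)/N\}^{1/3}$ so that both models belong to $\mathcal A_n(c)$.

Under $P_0$ and given the regressors, the variables $\log(dP_\pm/dP_0)$ are independent $\mathcal N(-m_\pm/2,m_\pm)$, where
$$m_\pm=\kappa_n^2\sum_i\frac{(Q_i-r)^2}{\sigma^2(Q_i)}\mathbb I\{0<\pm(Q_i-r)\le w\}\overset p\longrightarrow c^3 .$$
So the likelihood ratio $\mathcal L_n$ of $(P_++P_-)/2$ converges in law to $\mathcal L=e^{-c^3/2}\Psi_c(\zeta_1,\zeta_2)/2$. Let $k$ be the upper $s$-quantile of $\mathcal L$. The average power satisfies
$$E_0\mathcal L_n\psi_n\le kE_0\psi_n+E_0(\mathcal L_n-k)_+=kE_0\psi_n+1-E_0\min(\mathcal L_n,k).$$
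Its upper limit is at most $ks+E(\mathcal L-k)_+=E\mathcal L\,\mathbb I\{\mathcal L>k\}=\pi_s(c)$.

(b) If $N\ge1$, move the threshold by $2cN^{-1/3}$. If $N<1$, add $2cn^{-1/2}$ to $\delta_{10}$ instead. For small $c$ the resulting model belongs to $\mathcal B_n(c)$. Its Kullback–Leibler divergence from $P_0$ is at most $Cc^3$ in the first case and $Cc^2$ in the second. Pinsker's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

*Size.* Take any null sequence. Rejection requires that $\theta_0$ be discarded, and $e_i(\theta_0)=U_i$.

Apply Lemma 1(b) along subsequences on which $EV_iV_i'U_i^2$ converges. With Proposition 1, this gives $AR_n(\theta_0)\overset d\to\chi^2_{2d+1}$.

Let $w=\min(w_0,cb)$, with $w=w_0$ if $N=0$. Then $\hat w_{\theta_0}/w\overset p\to1$ and $nw\ge n^{2/3}/C$. Lemma 2, centered at $\tau_0$, gives $(Z_+(\theta_0),Z_-(\theta_0))\overset d\to(\zeta_1,\zeta_2)$.

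The statistics of Steps 2 and 3 have continuous limit laws, so their distribution functions converge uniformly. The rejection probability is thus at most $s_{\theta_0}+(s-s_{\theta_0})+o(1)$. This proves (a).

*The surviving parameters.* Now take any sequence of models. Let $\mathcal S$ be the set of parameters that survive Step 2, and put $\ell^2=\log(2+N)$. Stochastic orders below are uniform over $\theta\in\mathcal S$, and are vacuous when $\mathcal S$ is empty.

The quantile in Step 2 is at most $C\log(2+n\delta_3^2)$. The first two blocks of $V_i$ therefore give, with probability tending to one,
$$n\|\alpha-\alpha_0\|^2\le O_p(1)+C\log(2+n\delta_3^2).$$
Since $2+n\delta_3^2\le(2+2N)(1+n\|\alpha-\alpha_0\|^2)$, it follows that
$$\sqrt n\|\alpha-\alpha_0\|=O_p(\ell),\qquad\sqrt n\big(\|\delta_{20}\|+|\delta_{10}+\delta_{30}\tau|\big)=O_p(\ell).\tag{5}$$
The second bound uses $\delta_2=0$ and $\delta_1+\delta_3\tau=0$. These constraints also give the identity
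$$e_i(\theta)=U_i+X_i(\tau_0)'(\alpha_0-\alpha)-\delta_3|Q_i-\tau|\,|\mathbb I_i(\tau)-\mathbb I_i(\tau_0)|.\tag{6}$$

Suppose that $N\to\infty$. By (5), $\delta_3/\delta_{30}=1+o_p(1)$. The last coordinate of $V_i$, together with (5) and (6), gives
$$n^{-1}\sum_i|Q_i-\tau|\,|\mathbb I_i(\tau)-\mathbb I_i(\tau_0)|=O_p(\ell/\sqrt N).$$
By Lemma 1(a), the left side is at least $(\tau-\tau_0)^2/C-O_p(n^{-1/2})$. Using $N\le K^2n$ and (5), we obtain
$$(\tau-\tau_0)^2+|\tau-r|=O_p(\ell/\sqrt N).\tag{7}$$

*Reduction.* The test rejects when $\mathcal S$ is empty. For (b)–(d) it therefore suffices to consider subsequences on which $P(\mathcal S\ne\emptyset)$ is bounded away from zero.

On such a subsequence, (1) and (5) force the deterministic bounds $\sqrt n\|\delta_{20}\|=O(\ell)$ and $\sqrt nJ=O(\ell+\sqrt N)$. In each of (b)–(d) we have $\sqrt nJ\to\infty$, so $N\to\infty$. Then (7) and $\sqrt n|\delta_{30}|b\asymp N^{1/6}$ give
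$$\tau_0-r\to0,\qquad J=|\delta_{30}|\{|\tau_0-r|+o(b)\}.\tag{8}$$
In particular $J=o(|\delta_{30}|)$. This is impossible under (d), which proves that part.

*Power.* Under (b) or (c), we have $J\ge c|\delta_{30}|b$ eventually. Put $w=cb$. By (8), $|\tau_0-r|\ge(1-o(1))w$. Assume that $\tau_0>r$; the other case is symmetric.

By (7) and Proposition 1, $(\tau-r)/w=o_p(1)$ and $\hat w_\theta/w=1+o_p(1)$. Hence Lemma 2 applies with center $r$. The denominators of $Z_\pm(\theta)$ equal
$$(1+o_p(1))\{nw^3f(\tau_0)\sigma^2(\tau_0)/3\}^{1/2}.$$
Insert the three terms of (6) into the numerators.

The first term contributes $\zeta_{n\pm}+o_p(1)$ to $Z_\pm(\theta)$. Here $(\zeta_{n+},\zeta_{n-})$ does not depend on $\theta$ and converges in law to $(\zeta_1,\zeta_2)$.

The second term contributes $O_p(\ell\sqrt w)=o_p(1)$, because $\sum_i\|X_i\|\mathbb I\{|Q_i-r|\le2w\}=O_p(nw)$.

The third term vanishes in the left window with probability tending to one. In the right window it is supported on $0<Q_i-\tau\le\min(\hat w_\theta,\tau_0-\tau)$, and this upper limit is $(1+o_p(1))w$. By Lemma 2, it contributes
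$$(1+o_p(1))\frac{|\delta_{30}|\,nw^3f(\tau_0)/3}{\{nw^3f(\tau_0)\sigma^2(\tau_0)/3\}^{1/2}}=c^{3/2}+o_p(1).$$

Finally, $s_\theta=o_p(1)$ on $\mathcal S$, and $k_c(\cdot)$ is continuous. For each $\varepsilon>0$, the rejection probability is therefore at least
$$P\{\Psi_c(\zeta_{n+}+c^{3/2},\zeta_{n-})>k_c(s)+\varepsilon\}-o(1).$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (b) and (c). ∎

### A.4 Proof of Theorem 2

For bounded $(a,u)$, put $t=r+ub$ and
$$\mathbb G_n(a,u)=n\{\mathbb S_n(\alpha_0+a/\sqrt n,t)-\mathbb S_n(\alpha_0,r)\}.$$
Define
$$B_n=\frac1{\sqrt n}\sum_iX_i(\tau_0)U_i,\qquad W_n(u)=\frac{\delta_{30}}{\sigma^2(\tau_0)}\sum_i(Q_i-r)U_i\{\mathbb I_i(t)-\mathbb I_i(r)\}.$$

Since $Nb^3f(\tau_0)/3=\sigma^2(\tau_0)$, the covariances of $W_n(u)$ converge to those of $W(u^3)$. Its covariance with $B_n$ is $O(\sqrt Nb^2)=o(1)$. The fourth moments of its summands add up to $O(1/(nb))$. Lemma 1(b) gives convergence of the finite-dimensional laws.

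By Lemma 1(a), the oscillation of $W_n$ over an interval of length $\varepsilon$ has fourth moment $O(\varepsilon^2+\varepsilon/(nb))$. This gives tightness. Thus $(B_n,W_n(u))$ converges weakly on compact sets to $(B,W(u^3))$, where $B\sim\mathcal N(0,\Omega)$ is independent of $W$.

In the notation of A.1, the residual is $U_i-X_i(t)'a/\sqrt n-\Delta_i(t)$. We expand its sum of squares, using the following facts uniformly on compact sets.

- Replacing $X_i(t)$ by $X_i(\tau_0)$ changes the terms not involving $\Delta_i(t)$ by $o_p(1)$, by Lemma 1(a) and Markov's inequality.
- The cross term is bounded by $Cn^{-1/2}\sum\|X_i\||\Delta_i(t)|=O_p(\sqrt Nb^2)$.
- The part of $\Delta_i(t)$ due to $\delta_{20}$ has sum of squares $O_p(b)$. Its sum against $U_i$ is $O_p(\sqrt b)$.
- The rest of $\Delta_i(t)$ has sum of squares $\sigma^2(\tau_0)|u^3-g^3|+o_p(1)$, by Lemma 1(a).

It follows that
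$$\mathbb G_n(a,u)=a'Ma-2a'B_n-\sigma^2(\tau_0)\{2W_n(u)+|g^3|-|u^3-g^3|\}+o_p(1).\tag{9}$$

Setting $\delta_2=0$ in $\alpha_0$ and taking the threshold $r$ gives a point of $\Theta_0$ for large $n$. By (9), $n\mathbb S_n$ at that point is $n\mathbb S_n(\theta_0)+O_p(1)$. Proposition 1 therefore applies to the minimizers defining $\tilde{\mathbb S}_n$, $\hat{\mathbb S}_n^0$ and $\hat{\mathbb S}_n^\pm$. Their coordinates $(a,u)$ are all $O_p(1)$.

For bounded $a$, the continuity constraints say that $a_2=-\sqrt n\delta_{20}$ and $t=-\delta_1/\delta_3$. The second constraint leaves $a$ free and gives $u=O(N^{-1/6})$. Hence $(\tilde\tau-r)/b=o_p(1)$, and
$$\hat\chi=\min_{a:\,a_2=-h}(a'Ma-2a'B_n)-\min_a(a'Ma-2a'B_n)+o_p(1).$$
Completing the square gives the limit $\chi$, with $\eta=M^{-1}B$.

Now minimize (9) over $0\le\pm u\le R$, let $n\to\infty$, and then let $R\to\infty$. The truncation is harmless because the minimizers are $O_p(1)$. We obtain $(\hat\chi,\hat\xi_+,\hat\xi_-)\overset d\to(\chi,\xi_+,\xi_-)$. Finally, Proposition 1 gives $\hat{\mathbb S}_n\overset p\to\sigma^2$ and $\hat\sigma^2(\hat\tau)\overset p\to\sigma^2(\tau_0)$. ∎

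### A.5 Proof of Theorem 3

Convergence follows from A.4. The variables $\chi$, $y_+=e^{\xi_+}$ and $y_-=e^{\xi_-}$ are independent.

If $g=0$, then $\xi_\pm/2$ are standard exponential. So $y_\pm$ have the law $\nu$ on $[1,\infty)$ with $\nu(y,\infty)=y^{-1/2}$. For $z\ge2$,
$$P(y_++y_-\le z)=\int_1^{z-1}\frac{1-(z-y)^{-1/2}}{2y^{3/2}}\,dy=\frac{(\sqrt{z-1}-1)^2}{z}.$$
Thus $\Gamma(\xi_+,\xi_-)$ is an increasing function of $y_++y_-$, with distribution function $(1-e^{-x/2})^2$. This proves the assertion for $g=0$.

Let $g>0$; negative $g$ is symmetric. Then $y_-$ still has law $\nu$. By Lemma 3, $y_+$ has a strictly increasing and concave density $\lambda$ with respect to $\nu$. We use a sign-change argument of the kind in Karlin and Novikoff (1963).

Fix $x>0$ and put $p=e^x$. In the quadrant $[1,\infty)^2$, the event $\{\max(\xi_+,\xi_-)\le x\}$ is the square $R_0=[1,p]^2$. The event $\{\Gamma(\xi_+,\xi_-)\le x\}$ is a triangle $R_1=\{y_++y_-\le z\}$. These sets have the same $\nu\otimes\nu$ measure, so $p+1<z<2p$. Under $g$,
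$$P(R_1)-P(R_0)=\int\lambda D\,d\nu,\qquad D(y)=\nu[1,z-y]-\nu[1,p]\,\mathbb I\{y\le p\}.$$
The function $D$ is nonpositive on $[z-p,p]$ and nonnegative elsewhere. Also $\int D\,d\nu=0$, and by symmetry
$$\int yD\,d\nu=\frac12\iint(y_++y_--z)(\mathbb I_{R_1}-\mathbb I_{R_0})\,d\nu\,d\nu<0 .$$

Let $\lambda_0$ be the affine function that agrees with $\lambda$ at $z-p$ and $p$. Its slope is positive, and concavity gives $(\lambda-\lambda_0)D\le0$. Therefore
$$\int\lambda D\,d\nu\le\int\lambda_0D\,d\nu<0.$$
We have shown that $P\{\Gamma(\xi_+,\xi_-)>x\}>P\{\max(\xi_+,\xi_-)>x\}$ for every $x>0$. Now condition on $\chi$. Since $P(\chi<\sigma^2k)>0$, we get $P(T^\sharp>k)>P(T>k)$.

For the last assertion, passing from $g=0$ to $g=\pm c$ adds the drift $\min(|t|,c^3)\mathbb I\{\pm t>0\}$ to $W$. By the Cameron–Martin formula, the likelihood ratios are $\exp\{W(\pm c^3)-c^3/2\}$. Their average has the law of $\mathcal L$ in A.2. The test $\{T^\sharp>k\}$ has level $s$ and equal power at $\pm c$. The Neyman–Pearson lemma bounds that power by $\pi_s(c)$. ∎

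## APPENDIX B. AUXILIARY LEMMAS

We use three published results.

1. Under Assumption 1, Shao (1995, Theorem 1.1) gives, for a centered function $G_i$ of $(X_i,U_i)$,
$$E\Big(\sum_iG_i\Big)^2\le CnEG_i^2,\qquad E\Big(\sum_iG_i\Big)^4\le C\{(nEG_i^2)^2+nEG_i^4\}.\tag{10}$$
2. Suppose that every sum of $j$ consecutive terms among $m$ random variables has fourth moment at most $Aj^2$. Then the largest absolute partial sum has fourth moment at most $CAm^2$ (Móricz, 1976, Theorem 1).
3. If a martingale difference array has $\sum_iG_{ni}^2\overset p\to\gamma$ and $E\max_iG_{ni}^2\to0$, then $\sum_iG_{ni}\overset d\to\mathcal N(0,\gamma)$ (McLeish, 1974).

Assumptions 1 and 2 are in force in Lemmas 1 and 2.

**Lemma 1.** *(a) Let $I\subset\mathbb T^+$ be an interval and $m=n|I|$. Let $G_i$ be a function of $(X_i,U_i)$ with $E(G_i^4\mid Q_i=q)\le z^4$ on $I$. Then, with the supremum taken over subintervals,*
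$$E\sup_{I'\subset I}\Big|\sum_i\big(G_i\mathbb I\{Q_i\in I'\}-EG_i\mathbb I\{Q_i\in I'\}\big)\Big|^4\le Cz^4(m^2+m).$$

*(b) If $G_{ni}=p_n(X_i)U_i$, $nEG_{ni}^2\to\gamma$ and $nEG_{ni}^4\to0$, then $\sum_iG_{ni}\overset d\to\mathcal N(0,\gamma)$.*

*Proof.* (a) Cut $I$ into $\lceil m\rceil$ equal cells, and let $m'=m/\lceil m\rceil\le1$. By (10), the centered sum over $j$ consecutive cells has fourth moment at most $Cz^4m'j^2$. Móricz's inequality then gives the bound $Cz^4m\lceil m\rceil$ for intervals made of whole cells.

Part of a cell contributes at most the sum of $|G_i|$ over that cell plus the mean of that sum. By (10), this has fourth moment at most $Cz^4m'$. Summing over cells adds $Cz^4m$.

(b) By (10), $\operatorname{Var}(\sum_iG_{ni}^2)\to0$. Also $E\max_iG_{ni}^2\le(nEG_{ni}^4)^{1/2}\to0$. McLeish's theorem applies. ∎

**Lemma 2.** *Let $t_0$ and $w$ be nonrandom sequences with $nw\to\infty$ and $[t_0-2w,t_0+2w]\subset\mathbb T^+$. Put*
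$$k_i^\pm(t,w')=w^{-1}|Q_i-t|\,\mathbb I\{0<\pm(Q_i-t)\le w'\},$$
*and let $k_i^\pm=k_i^\pm(t_0,w)$ and $\varsigma_\pm^2=nE(k_i^\pm U_i)^2$. Then the two variables $\varsigma_\pm^{-1}\sum_ik_i^\pm U_i$ converge jointly to $(\zeta_1,\zeta_2)$.*

*Moreover, uniformly over any random set of pairs $(t,w')$ with $\sup(|t-t_0|+|w'-w|)=o_p(w)$,*
$$\sum_i\{k_i^\pm(t,w')-k_i^\pm\}U_i=o_p(\varsigma_\pm),\qquad\frac{\sum_ik_i^\pm(t,w')^2\hat U_i^2}{\varsigma_\pm^2}\overset p\to1,\qquad\frac{\sum_ik_i^\pm(t,w')^2}{nE(k_i^\pm)^2}\overset p\to1 .$$

*Proof.* Both $\varsigma_\pm^2$ and $nE(k_i^\pm)^2$ have order $nw$. Also $nE(k_i^\pm U_i)^4=O(nw)$ and $k_i^+k_i^-=0$. Lemma 1(b) gives the first assertion.

Let $x_i=(Q_i-t_0)/w$, and suppose that $|t-t_0|+|w'-w|\le\varepsilon w$. The first sum in the display has two kinds of terms. There are sums of $x_iU_i$ over intervals within $\varepsilon$ of $0$ or $\pm1$, and there is at most $\varepsilon$ times a sum of $U_i$ over a subinterval of $\{|x_i|\le2\}$. By Lemma 1(a), its supremum has $L^4$ norm at most $C\sqrt{\varepsilon nw}$ for large $n$.

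Next,
$$|k_i^\pm(t,w')^2-(k_i^\pm)^2|\le C\varepsilon\,\mathbb I\{|x_i|\le2\}+C\,\mathbb I\{||x_i|-1|\le\varepsilon\}.$$
The right side, multiplied by $1+U_i^2$ and summed, has mean $O(\varepsilon nw)$. At $(t_0,w)$, the sums of $(k_i^\pm)^2$ and $(k_i^\pm U_i)^2$ have variance $O(nw)$ by (10). Let $n\to\infty$ and then $\varepsilon\downarrow0$. Proposition 1 allows $U_i^2$ to be replaced by $\hat U_i^2$. ∎

**Lemma 3.** *Consider a Brownian motion started at zero, with drift $1/2$ up to time $t>0$ and drift $-1/2$ afterwards. Write $x_j=(x+jt/2)/\sqrt t$. Its supremum has distribution function*
$$F_t(x)=\Phi(x_{-1})-e^x\Phi(-x_1)-e^{t-x}\Phi(x_{-3})+e^{t+2x}\Phi(-x_3),\qquad x\ge0 .$$
*The density ratio $\lambda=e^xF_t'(x)$ is a strictly increasing and strictly concave function of $y=e^{2x}$.*

*Proof.* By reflection, the position $u<x$ at time $t$ of the paths that have not reached $x$ has density
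$$t^{-1/2}\Big\{\phi\Big(\frac{u-t/2}{\sqrt t}\Big)-e^x\phi\Big(\frac{u-2x-t/2}{\sqrt t}\Big)\Big\}.$$
From $u$, the path stays below $x$ forever with probability $1-e^{u-x}$. Integrating the product gives $F_t$.

We have $\phi(x_{-1})=e^x\phi(x_1)=e^{t-x}\phi(x_{-3})=e^{t+2x}\phi(x_3)$. The terms in $\phi$ therefore cancel in two successive differentiations, leaving
$$\lambda=e^t\Phi(x_{-3})-e^{2x}\Phi(-x_1)+2e^{t+3x}\Phi(-x_3),\qquad\frac{d\lambda}{dy}=3e^{t+x}\Phi(-x_3)-\Phi(-x_1).$$
Since $\Phi(-x_3)<\phi(x_3)/x_3$ and $x_3\ge3\sqrt t/2$,
$$\frac d{dx}\frac{d\lambda}{dy}=e^{t+x}\Big\{3\Phi(-x_3)-\frac{2\phi(x_3)}{\sqrt t}\Big\}<0 .$$
So $d\lambda/dy$ is strictly decreasing. It tends to zero as $x\to\infty$, and hence it is positive. ∎

## REFERENCES

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

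Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* 21, 520–533.

Chan, K. S. and Tsay, R. S. (1998). Limiting properties of the least squares estimator of a continuous threshold autoregressive model. *Biometrika* 85, 413–426.

Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. *Biometrika* 108, 215–222.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

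Gonzalo, J. and Wolf, M. (2005). Subsampling inference in threshold autoregressive models. *J. Econometrics* 127, 201–224.

Hansen, B. E. (2000). Sample splitting and threshold estimation. *Econometrica* 68, 575–603.

Hansen, B. E. (2017). Regression kink with an unknown threshold. *J. Bus. Econom. Statist.* 35, 228–240.

Hidalgo, J., Lee, H., Lee, J. and Seo, M. H. (2022). Minimax risk in estimating kink threshold and testing continuity. arXiv:2203.00349. Published in *Essays in Honor of Joon Y. Park: Econometric Theory* (2023).

Hidalgo, J., Lee, J. and Seo, M. H. (2017). Robust inference and testing of continuity in threshold regression models. STICERD Econometrics Paper 590.

Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. *J. Econometrics* 210, 291–309.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

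Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 620–628.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35, 299–314.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.* 23, 948–965.

Tong, H. (1990). *Non-linear Time Series: A Dynamical System Approach*. Oxford University Press.

Yu, P. (2009). Parametric optimal testing: theory and applications. Working paper, University of Auckland.

Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. *Electron. J. Statist.* 16; arXiv:2007.09910.
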